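# Agnostic learning without the iterated logarithm: time-uniform and *almost sure* rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the excess risk of agnostic learning along a single growing sample. Known bounds that hold at all sample sizes at once contain a factor $\sqrt{\log\log n}$, as the law of the iterated logarithm suggests they should. We show that this factor can be removed. For every bounded loss class, empirical risk minimization (ERM) satisfies the classical Rademacher bound simultaneously for all $n$, up to an absolute constant. In VC dimension $d$, the optimal time-uniform rate at confidence $1-\beta$ is therefore $\sqrt{(d+\log(1/\beta))/n}$. For every bounded Donsker class, the excess risk of ERM is $o(1/\sqrt n)$ *almost surely*. For VC classes, the expected excess risks weighted by $1/\sqrt n$ sum to $O(\sqrt d)$, and this summability condition is sharp. Finally, a concept class can be learned at an *almost sure* $o(1/\sqrt n)$ rate under every distribution if and only if it has no infinite VCL tree.

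## 1 Introduction

Consider the problem of minimizing a risk,

$$
\inf_{f\in\mathcal F} Pf,\qquad Pf\overset{\text{def}}{=}\mathbb E_{Z\sim P}[f(Z)],\tag{1}
$$

where $\mathcal F$ is a class of loss functions and $P$ is known only through an i.i.d. stream $Z_1,Z_2,\dots$. Let $P_n$ be the empirical measure of the first $n$ observations. The excess risk and the empirical excess risk are

$$
\Delta(f)=Pf-\inf_{f'\in\mathcal F}Pf',\qquad \Delta_n(f)=P_nf-\inf_{f'\in\mathcal F}P_nf'.
$$

ERM returns any $\hat f_n$ with $\Delta_n(\hat f_n)=0$. Classical theory bounds $\Delta(\hat f_n)$ for a sample size fixed in advance. In practice, models are retrained as data arrive, and collection may stop at a time that depends on the data. One then needs a guarantee on the whole sequence $(\Delta(\hat f_n))_n$.

### 1.1 Contributions and Background

We review three questions and state our answer to each. Table 1 compares the rates.

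**Time-uniform bounds.** For a fixed $n$, the optimal excess risk in VC dimension $d$ is of order $\sqrt{(d+\log(1/\beta))/n}$ (Talagrand, 1994; Anthony and Bartlett, 1999). Mathiasen et al. (2026) also determine its dependence on the best risk in the class.

Bounds valid for all $n$ at once go back to Darling and Robbins (1967); see also Howard et al. (2021). Manole and Ramdas (2023) obtain them for suprema of empirical processes, which gives the rate $\sqrt{(d+\log(1/\beta)+\log\log n)/n}$ for ERM. The iterated logarithm is unavoidable in parameter estimation (Duchi and Haque, 2024), and it appears in the sharp bounds for stochastic approximation of Pham et al. (2025). To our knowledge, whether agnostic learning must pay it was open.

*Contributions.* **1.** For every bounded loss class, ERM satisfies the fixed-sample Rademacher bound at all $n$ simultaneously. The bound also covers approximate minimizers. **2.** For VC classes, the time-uniform and fixed-sample minimax rates therefore agree up to a constant.

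**Rates under a fixed distribution.** For Donsker classes, the excess risk of ERM is $o(1/\sqrt n)$ in probability (see Koltchinskii, 2006, and the related stability results of Caponnetto and Rakhlin, 2006). Hanneke and Xu (2025) prove this rate in expectation for VC classes. Hinder and Jiang (2026) give an $o(1/\sqrt n)$ method for stochastic convex optimization.

*Almost sure* rates for ERM come from laws of the iterated logarithm (Dudley and Philipp, 1983; Banholzer et al., 2022). For general Donsker classes, this route gives $o(\sqrt{\log\log n/n})$.

*Contributions.* **1.** For every bounded Donsker class, the rate is $o(1/\sqrt n)$ *almost surely*. We need no margin condition, convexity or uniqueness of the minimizer. **2.** In VC dimension $d$, we have $\sum_n \mathbb E\Delta(\hat f_n)/\sqrt n\le C\sqrt d$ for every $P$. In particular, no learning curve stays above $1/(\sqrt n\log n)$. Thresholds on the line show that the series condition is exact.

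**Universal rates.** Bousquet et al. (2021) classify the rates that one learner can achieve under every realizable distribution. Hanneke and Moran (2026) solve the agnostic case. They show that an *expected* excess risk of $o(1/\sqrt n)$ is achievable exactly when the class has no infinite VCL tree. Such classes may have infinite VC dimension.

*Contributions.* The same condition characterizes *almost sure* learning at rate $o(1/\sqrt n)$. This rate cannot be improved when the class has an infinite Littlestone tree.

| Class | Guarantee | Previously | This work | Ref. |
|---|---|---|---|---|
| bounded | all $n$, prob. $1-\beta$ | $R_n+\sqrt{\frac{\log(1/\beta)+\log\log n}{n}}$ | $R_n+\sqrt{\frac{\log(1/\beta)}{n}}$ | Thm. 2.2 |
| VC | all $n$, prob. $1-\beta$ | $\sqrt{\frac{d+\log(1/\beta)+\log\log n}{n}}$ | $\sqrt{\frac{d+\log(1/\beta)}{n}}$ | Cor. 2.3 |
| Donsker | *a.s.* | $o\big(\sqrt{\log\log n/n}\big)$ | $o(n^{-1/2})$ | Thm. 2.4 |
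| VC | $e_n=\mathbb E\Delta(\hat f_n)$ | $e_n=o(n^{-1/2})$ | also $\sum_n e_n/\sqrt n\le C\sqrt d$ | Thm. 3.1 |
| no infinite VCL tree | every $P$ | $o(n^{-1/2})$ in expectation | $o(n^{-1/2})$ *a.s.* | Thm. 4.1 |

*Table 1: Excess risk bounds, up to absolute constants. $R_n$ is the Rademacher complexity. The first four rows concern ERM.*

### 1.2 Assumptions and basic consequences

The letters $C,c$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the norm of $L^2(P)$.

**Assumption 1.1.** $\mathcal F$ is a nonempty countable class of measurable functions with values in $[0,1]$.

This assumption is in force in Sections 1–3. Countability only serves measurability. The results extend to any class whose elements are pointwise limits of sequences from a countable subclass, because all the suprema and infima in the statements are then unchanged.

With independent random signs $\epsilon_i$, set

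$$
R_n=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\epsilon_if(Z_i),\qquad G_nf=\sqrt n\,(P-P_n)f,\qquad \omega_n(u)=\mathbb E\sup_{\|f-f'\|\le u}|G_n(f-f')|.
$$

Let $G$ be the centered Gaussian process with the covariance of $G_n$. Let $M(u)$ be the largest size of a subset of $\mathcal F$ whose pairwise distances exceed $u$.

**Definition 1.2.** The class $\mathcal F$ is *$P$-Donsker* if $G_n$ converges in law in $\ell^\infty(\mathcal F)$ to a tight limit. It has *dimension at most $d$*, where $d\ge1$, if for every probability measure $Q$ and every $u\in(0,1]$ it is covered by at most $(2/u)^d$ balls of $L^2(Q)$ with radius $u$ and centers in $\mathcal F$.

The zero-one losses of a class of VC dimension $d\ge1$ have dimension at most $Cd$ (Haussler, 1995). We use the following known facts.

**Lemma 1.3.**

1. If $\mathcal F$ is $P$-Donsker, then $R_n\to0$, $\lim_{u\to0}\limsup_n\omega_n(u)=0$ and $\lim_{u\to0}u^2\log M(u)=0$.
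2. If $\mathcal F$ has dimension at most $d$, then it is $P$-Donsker and $R_n\le C\sqrt{d/n}$. Moreover, for $u\in(0,1]$ and $L=\log(2/u)$,
$$
\omega_n(u)\le C\Big(u\sqrt{dL}+\frac{dL}{\sqrt n}\Big),\qquad \mathbb E\sup_{\|f-f'\|\le u}|Gf-Gf'|\le Cu\sqrt{dL}.
$$

For part 1, see van der Vaart and Wellner (1996, Section 2.3) and Ledoux and Talagrand (1991, Corollary 3.19). The latter uses the variance semimetric. Passing to $\|\cdot\|$ costs a factor $O(1/u)$ in the covering numbers, since the means lie in $[0,1]$. Part 2 follows from Dudley's entropy bound and Chernozhukov et al. (2014, Corollary 5.1).

### 1.3 ERM and the level sets of the risk

We will bound the quantity

$$
\boxed{\Gamma_n=\sup_{f\in\mathcal F}\big\{\Delta(f)-2\Delta_n(f)\big\}\in[0,1].}
$$

Every data-dependent $f$ satisfies $\Delta(f)\le2\Delta_n(f)+\Gamma_n$. In particular $\Delta(\hat f_n)\le\Gamma_n$, however ties are broken.

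For $k\ge0$, define the level set $\mathcal F_k=\{f:\Delta(f)\le2^{-k}\}$, which is nonempty, and the shell $\mathcal S_k=\mathcal F_k\setminus\mathcal F_{k+1}$. Let $K=\{k:\mathcal S_k\ne\emptyset\}$. For $k\in K$, put

$$
\sigma_k=\sup_{f\in\mathcal S_k}\ \inf_{f'\in\mathcal F_{k+2}}\|f-f'\|.
$$

For $f\in\mathcal S_k$ and $f'\in\mathcal F_{k+2}$ we have $P(f-f')>2^{-k-2}$, so $2^{-k-2}\le\sigma_k\le1$. For each $f\in\mathcal S_k$, fix $\pi f\in\mathcal F_{k+2}$ with $\|f-\pi f\|\le2\sigma_k$, and let

$$
D_{n,k}=\sup_{f\in\mathcal S_k}|(P-P_n)(f-\pi f)|.
$$

**Proposition 1.4.**

1. Let $b>0$. If $D_{n,k}\le2^{-k-3}$ for all $k\in K$ with $2^{-k}>b$, then $\Gamma_n\le b$.
2. If $\sigma_k>u$ for $q$ distinct indices $k\in K$, then $M(u)\ge\lceil q/2\rceil$.

Comparing a function with a nearby element of a lower level set is an idea of Koltchinskii (2006), who used it for risks with several minimizers. What we add is part 2: the level sets can recede by more than $u$ at most $2M(u)$ times. This count replaces the union bound over time.

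## 2 Time-uniform and *almost sure* rates for ERM

We first give a finite-sample bound, and then the asymptotic rate.

### 2.1 ERM: one bound for all sample sizes

Our probabilistic tool is a maximal form of Talagrand's inequality. It rests on the classical reverse submartingale property, also used by Manole and Ramdas (2023).

**Lemma 2.1.** For $k\in K$, $N\ge1$ and $t\ge1$, with probability at least $1-e^{-t}$,

$$
\sup_{n\ge N}D_{n,k}\le2\,\mathbb ED_{N,k}+C\Big(\sigma_k\sqrt{\frac tN}+\frac tN\Big).
$$

**Theorem 2.2.** There is an absolute constant $C_0$ such that, for every $\mathcal F$, $P$ and $\beta\in(0,1)$, with probability at least $1-\beta$,

$$
\Gamma_n\le C_0\Big(R_n+\sqrt{\frac{\log(4/\beta)}{n}}\Big)\qquad\text{for all }n\ge1.
$$

We explain here how the argument differs from the usual one. The full proof is in Appendix B.

**The usual argument.** One bounds $\sup_f|(P-P_n)f|$ on each block $2^j\le n<2^{j+1}$, with failure probability of order $\beta/j^2$. This costs $\sqrt{\log j/n}$. The cost is real for this supremum, since a single function already obeys the law of the iterated logarithm.

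**Our argument.** We assign failure probabilities to shells. Lemma 2.1 rules out each shell once and for all, from the first time the claimed bound falls below its level. Among the shells with $\sigma_k\approx2^{-m}$, the $q$-th receives failure probability of order $\beta e^{-m}/q^2$. The extra deviation is then of order $2^{-m}\sqrt{(m+\log q)/n}$.

The term in $m$ is $O(1/\sqrt n)$. For the term in $q$, Proposition 1.4 provides $q/2$ functions at mutual distance of order $2^{-m}$. By Sudakov's minoration, $R_n$ is then already of order at least $2^{-m}\sqrt{\log q/n}$, up to a negligible remainder.

**Corollary 2.3.** Suppose $\mathcal F$ has dimension at most $d$, or consists of the zero-one losses of a class of VC dimension $d\ge1$. With probability at least $1-\beta$,

$$
\Delta(\hat f_n)\le C\sqrt{\frac{d+\log(1/\beta)}n}\qquad\text{for all }n\ge1.
$$

Moreover, $\mathbb E[\sqrt\tau\,\Delta(\hat f_\tau)]\le\mathbb E[\sup_n\sqrt n\,\Gamma_n]\le C\sqrt d$ for every finite random time $\tau$.

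The first claim follows from Theorem 2.2 and Lemma 1.3, and the second by integrating the tail. For VC classes the rate is optimal, because it matches the minimax lower bound at a single $n$ (Anthony and Bartlett, 1999, Chapter 5). The time $\tau$ may depend on the entire stream.

### 2.2 *Almost sure* rate for Donsker classes

**Theorem 2.4.** If $\mathcal F$ is $P$-Donsker, then $\sqrt n\,\Gamma_n\to0$ *almost surely*. In particular, $\Delta(\hat f_n)=o(1/\sqrt n)$ *almost surely*.

For VC classes, Corollary 2.3 and dominated convergence then recover the upper bound in expectation of Hanneke and Xu (2025).

**Remark 2.5.** These results are compatible with the law of the iterated logarithm. Take $\mathcal F=\{f,f'\}$, where $f-f'$ has positive variance. If $\Delta(f)>0$, then $\Delta(f)-\Delta_n(f)$ is of order $\sqrt{\log\log n/n}$ infinitely often, so the factor $2$ in $\Gamma_n$ cannot be replaced by $1$. If $Pf=Pf'$, then $\Delta_n(f)$ is of that order infinitely often, so $\Delta$ and $\Delta_n$ cannot be exchanged. For large $n$, neither fluctuation makes ERM choose a suboptimal function.

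## 3 Summability of learning curves

The rate $o(1/\sqrt n)$ does not say how often a learning curve can come close to $1/\sqrt n$. The next result does.

**Theorem 3.1.** If $\mathcal F$ has dimension at most $d$, then for every $P$,

$$
\sum_{n\ge1}\frac{\mathbb E\Delta(\hat f_n)}{\sqrt n}\le\sum_{n\ge1}\frac{\mathbb E\Gamma_n}{\sqrt n}\le C\sqrt d.
$$

The minimax bound $C\sqrt{d/n}$ allows each dyadic block of sample sizes to contribute order $\sqrt d$ to this sum. Under one distribution, all the blocks together contribute only that much. The proof writes $\sqrt n\,\mathbb E\Gamma_n$, up to a small error, as an increment of a bounded monotone function, and then telescopes.

The series condition is exact already in VC dimension one.

**Theorem 3.2.** Consider any ERM rule for the zero-one loss over the thresholds $h_t=\mathbf 1\{x\le t\}$, $t\in\mathbb R$. Let $(r_n)$ be positive and nonincreasing. There is a distribution with $\mathbb E\Delta(\hat f_n)\ge r_n$ for all large $n$ if and only if $\sum_nr_n/\sqrt n<\infty$.

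## 4 *Almost sure* universal rates for binary classification

We now allow infinite VC dimension and arbitrary learners. As in Bousquet et al. (2021), $\mathcal X$ is a Polish space and $\mathcal H=\{h(\theta,\cdot):\theta\in\Theta\}$, where $\Theta$ is Polish and $h:\Theta\times\mathcal X\to\{0,1\}$ is Borel. Learners are universally measurable. For a distribution $P$ on $\mathcal X\times\{0,1\}$, write

$$
\operatorname{er}(h)=P(h(X)\ne Y),\qquad \mathcal E(h)=\operatorname{er}(h)-\inf_{h'\in\mathcal H}\operatorname{er}(h').
$$

A learner may output a classifier outside $\mathcal H$, so $\mathcal E$ may be negative.

In an *infinite Littlestone tree*, each node carries one point and has one child for each of its two labels. In an *infinite VCL tree*, each node at depth $i\ge0$ carries $i+1$ points and has one child for each of their $2^{i+1}$ labelings. In both cases, every finite path from the root must be consistent with some $h\in\mathcal H$.

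**Theorem 4.1.**

1. If $\mathcal H$ has no infinite VCL tree, there is a learner such that, for every $P$,
$$\limsup_n\sqrt n\,\mathcal E(\hat h_n)\le0\quad\textit{almost surely}.$$
2. If $\mathcal H$ has an infinite Littlestone tree, then for every learner and every positive sequence $r_n=o(1/\sqrt n)$, there is a $P$ under which $\limsup_n\mathcal E(\hat h_n)/r_n=\infty$ with probability at least $1/4$.
3. If $\mathcal H$ has an infinite VCL tree, then for every learner and every positive sequence $r_n\to0$, there is a $P$ under which $\limsup_n\mathcal E(\hat h_n)/r_n=\infty$ with positive probability.

The main statement is part 1. Like Hanneke and Moran (2026), we run the pattern-avoidance algorithm of Bousquet et al. (2021) on relabeled data, which produces partial concept classes of finite VC dimension. Theorem 2.4 does not apply to these classes, because their sets of labelings depend on the sample. We show that the level sets of labelings are nested under restriction to a shorter sample, so the counting argument of Proposition 1.4 still works. Parts 2 and 3 adapt the lower bounds of those two papers.

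# Appendix

Appendices A, B, C and D contain the proofs for Sections 1, 2, 3 and 4, respectively.

## A Proofs for Section 1

### A.1 Proof of Proposition 1.4

For part 1, it suffices to consider $f$ with $\Delta(f)>b$. Such an $f$ lies in a shell $\mathcal S_k$ with $2^{-k}>b$. Since $P(f-\pi f)>2^{-k-2}\ge2D_{n,k}$, we have

$$
P_n(f-\pi f)\ge\tfrac12P(f-\pi f),\qquad \Delta(\pi f)\le\tfrac12\Delta(f).
$$

Apply $\pi$ repeatedly until reaching some $f'$ with $\Delta(f')\le b$. This takes finitely many steps. Summing the first inequality over these steps gives

$$
\Delta_n(f)\ge P_n(f-f')\ge\tfrac12\big(\Delta(f)-b\big).
$$

Hence $\Gamma_n\le b$.

For part 2, keep $\lceil q/2\rceil$ of the indices, all of the same parity. For each, choose $f_k\in\mathcal S_k$ at distance more than $u$ from $\mathcal F_{k+2}$. If $k<k'$ are two of these indices, then $f_{k'}\in\mathcal F_{k+2}$, so $\|f_k-f_{k'}\|>u$. ∎

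## B Proofs for Section 2

By symmetrization, for all $N$ and $k\in K$,

$$
\mathbb ED_{N,k}\le\mathbb E\sup_{f,f'\in\mathcal F}(P-P_N)(f-f')\le4R_N.\tag{2}
$$

### B.1 Proof of Lemma 2.1

The functions $f-\pi f$, for $f\in\mathcal S_k$, are bounded by $1$ and have variance at most $4\sigma_k^2$. Let $W_n=(D_{n,k}-2\mathbb ED_{N,k})_+$. Talagrand's inequality (Bousquet, 2002) gives

$$
\mathbb P\Big(W_N>C\big(\sigma_k\sqrt{x/N}+x/N\big)\Big)\le e^{-x}\qquad\text{for all }x>0.
$$

Integrating, $(\mathbb EW_N^t)^{1/t}\le a$, where $a=C(\sigma_k\sqrt{t/N}+t/N)$.

The measure $P_{n+1}$ is the average of its $n+1$ leave-one-out empirical measures, and $W_n^t$ is a fixed convex function of $P_n$. Thus $(W_n^t)_{n\ge N}$ is a reverse submartingale for the exchangeable filtration. Doob's inequality yields

$$
\mathbb P\Big(\sup_{n\ge N}W_n>ea\Big)\le\frac{\mathbb EW_N^t}{(ea)^t}\le e^{-t}.\qquad∎
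$$

### B.2 Proof of Theorem 2.2

We first bound $R_n$ from below.

**Lemma B.1.** If $M(u)\ge q$ for an integer $q\ge1$, then $u\sqrt{\log q/n}\le C(R_n+\log q/n)$ for all $n$.

*Proof.* The claim is clear if $q=1$ or $nu^2\le16\log q$. Otherwise, take $q$ functions with pairwise distances greater than $u$. By Chernoff's bound, a given pair has $P_n(f-f')^2<u^2/2$ with probability at most $e^{-nu^2/8}\le q^{-2}$. So, with probability at least $1/2$, the vectors $(f(Z_i))_{i\le n}$ are at mutual Euclidean distance at least $a=u\sqrt{n/2}$.

Sudakov's minoration for random signs (Talagrand, 1993) states that any $q$ vectors $v\in[-1,1]^n$ at mutual distance at least $a$ satisfy

$$
\mathbb E\max_v\sum_i\epsilon_iv_i\ge c\min\{a\sqrt{\log q},\,a^2\}.
$$

Here $a^2\ge8\log q$, so the minimum is the first term. The conditional Rademacher average is always nonnegative. Therefore $nR_n\ge ca\sqrt{\log q}/2$. ∎

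*Proof of Theorem 2.2.* Put $\ell=\log(4/\beta)>1$ and $b_n=C_0(R_n+\sqrt{\ell/n})$, with $C_0\ge1$ to be chosen. For $k\in K$, let $N_k=\inf\{n:b_n\le2^{-k}\}$. If $2^{-k}>b_n$, then $n\ge N_k$. By Proposition 1.4, it suffices to show that, with probability at least $1-\beta$,

$$
\sup_{n\ge N_k}D_{n,k}\le2^{-k-3}\tag{3}
$$

for all $k\in K$ with $N_k<\infty$.

Let $m(k)\ge0$ be the integer with $2^{-m(k)-1}<\sigma_k\le2^{-m(k)}$. Define

$$
q(k)=\#\{k'\in K:k'\le k,\ m(k')=m(k)\},\qquad t_k=\ell+m(k)+2\log q(k).
$$

The pair $(m(k),q(k))$ determines $k$. Hence

$$
\sum_{k\in K}e^{-t_k}\le\frac\beta4\sum_{m\ge0}e^{-m}\sum_{q\ge1}q^{-2}\le\beta.\tag{4}
$$

Fix $k$ with $N=N_k<\infty$, and write $m,q,t$ for $m(k),q(k),t_k$. The definition of $N$ gives

$$
R_N+\sqrt{\ell/N}\le2^{-k}/C_0.\tag{5}
$$

Since $m\le k+2$ and $q\le k+1$, we have $t\le3\ell(k+1)$. By (5),

$$
\frac tN\le\frac{3(k+1)}{C_0^24^k}\le\frac{3\cdot2^{-k}}{C_0}.\tag{6}
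$$

Proposition 1.4 gives $M(2^{-m-1})\ge\lceil q/2\rceil$. Using $2^{-m}\sqrt m\le1$, $\log q\le\log2+\log\lceil q/2\rceil$ and Lemma B.1, we obtain

$$
\sigma_k\sqrt{\frac tN}\le C\sqrt{\frac\ell N}+C\,2^{-m-1}\sqrt{\frac{\log\lceil q/2\rceil}N}\le C\Big(\sqrt{\frac\ell N}+R_N+\frac tN\Big).\tag{7}
$$

Insert (2), (5), (6) and (7) into Lemma 2.1. With probability at least $1-e^{-t_k}$, we get $\sup_{n\ge N}D_{n,k}\le C2^{-k}/C_0$, where $C$ does not depend on $C_0$. Choose $C_0\ge8C$. A union bound and (4) prove (3). ∎

### B.3 Proof of Theorem 2.4

For each fixed $k$, Lemma 2.1, (2) and $R_N\to0$ show that $\sup_{n\ge N}D_{n,k}\to0$ in probability. This supremum is nonincreasing in $N$, so

$$
D_{n,k}\to0\quad\textit{almost surely}.\tag{8}
$$

Fix $\varepsilon>0$, and now set $N_k=\lceil\varepsilon^24^k\rceil$. We claim that, almost surely, (3) holds for all but finitely many $k\in K$. We may assume that $K$ is infinite.

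By Proposition 1.4, at most $2M(u)<\infty$ indices have $\sigma_k>u$. Thus $\sigma_k\to0$, and Lemma 1.3 gives

$$
\mathbb ED_{N_k,k}\le\frac{\omega_{N_k}(2\sigma_k)}{\sqrt{N_k}}=o(2^{-k}).
$$

Take $t_k=c_1\varepsilon^2\min\{\sigma_k^{-2},2^k\}$, which tends to infinity. Then

$$
\sigma_k\sqrt{t_k/N_k}\le\sqrt{c_1}\,2^{-k},\qquad t_k/N_k\le c_12^{-k}.
$$

For a small absolute constant $c_1$ and all large $k$, Lemma 2.1 shows that (3) fails with probability at most $e^{-t_k}$. Grouping the indices by $m(k)$,

$$
\sum_{k\in K}e^{-t_k}\le\sum_{k\ge0}e^{-c_1\varepsilon^22^k}+\sum_{m\ge0}2M(2^{-m-1})\,e^{-c_1\varepsilon^24^m}<\infty,
$$

because $\log M(2^{-m-1})=o(4^m)$. The Borel–Cantelli lemma proves the claim.

If $2^{-k}>\varepsilon/\sqrt n$, then $n\ge N_k$. The finitely many exceptional $k$ are handled by (8). So the hypothesis of Proposition 1.4 holds with $b=\varepsilon/\sqrt n$ for all large $n$, and $\limsup_n\sqrt n\,\Gamma_n\le\varepsilon$ almost surely. Let $\varepsilon\to0$ along a sequence. ∎

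## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

For $s\ge0$, define

$$
\Phi_n(s)=\sup_f\{G_nf-s\Delta(f)\},\qquad\varphi(s)=\mathbb E\sup_f\{Gf-s\Delta(f)\}.
$$

We have $G_nf-\sqrt n\,\Delta(f)=\sqrt n(\inf_{f'}Pf'-P_nf)$. Hence $\sqrt n\,\Delta_n(f)=\Phi_n(\sqrt n)-G_nf+\sqrt n\,\Delta(f)$. Substituting this into the definition of $\Gamma_n$ gives the identity

$$
\frac{\sqrt n}2\,\Gamma_n=\Phi_n(\sqrt n/2)-\Phi_n(\sqrt n).\tag{9}
$$

The function $\varphi$ is nonincreasing and $1$-Lipschitz. It is nonnegative because $\inf_f\Delta(f)=0$, and $\varphi(0)\le C\sqrt d$ by Lemma 1.3. Therefore

$$
\sum_{n\ge1}\frac{\varphi(\sqrt n/2)-\varphi(\sqrt n)}n=\int_0^\infty|\varphi'(s)|\sum_{s^2\le n\le4s^2}\frac1n\,ds\le(1+\log4)\,\varphi(0)\le C\sqrt d.\tag{10}
$$

Integrating an error over the signal strength in this way is familiar from Gaussian channels (Guo et al., 2005).

It remains to compare $\mathbb E\Phi_n$ with $\varphi$. We use discretization and Lindeberg's method with a smoothed maximum (Chatterjee, 2005; Chernozhukov et al., 2014). Let $n\ge d$, $u=\sqrt{d/n}$ and $L=\log(2/u)$. We claim that

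$$
\sup_{s\ge0}|\mathbb E\Phi_n(s)-\varphi(s)|\le CL\sqrt d\,(d/n)^{1/6}.\tag{11}
$$

Partition $\mathcal F$ into at most $e^{dL}$ nonempty cells, where cell $a$ lies within distance $u$ of some $f_a\in\mathcal F$. Let $\Delta_a$ be the infimum of $\Delta$ over cell $a$. By Lemma 1.3, replacing $\Phi_n(s)$ with $\max_a\{G_nf_a-s\Delta_a\}$ changes its expectation by at most $\omega_n(u)\le CdL/\sqrt n$. The same bound holds for $G$.

Set $\theta=(d\sqrt n)^{1/3}\le\sqrt n$ and

$$
\Psi(x)=\frac1\theta\log\sum_ae^{\theta(x_a-s\Delta_a)}.
$$

This is within $dL/\theta$ of $\max_a\{x_a-s\Delta_a\}$. The gradient $p(x)=\nabla\Psi(x)$ is a probability vector. The third derivative of $\Psi$ along $v$ is $\theta^2$ times the third central moment of $v$ under $p(x)$. This fact and Jensen's inequality give

$$
|D^3\Psi(x)[v,v,v]|\le8\theta^2\sum_ap_a(x)|v_a|^3,\qquad p_a(x+v)\le p_a(x)\,e^{\theta(v_a-\langle p(x),v\rangle)}.
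$$

Let $U$ be either $(Pf_a-f_a(Z))_a$ or $(Gf_a)_a$. For fixed $x$, the variables $U_a$ and $U_a-\langle p(x),U\rangle$ are either bounded by $2$ or centered Gaussian with variance at most $1$. Since $\theta\le\sqrt n$, the last display and the Cauchy–Schwarz inequality give

$$
\mathbb E\big|D^3\Psi(x+\tau U/\sqrt n)[U,U,U]\big|\le C\theta^2\qquad\text{for all }\tau\in[0,1].
$$

Now replace the $n$ summands of $(G_nf_a)_a$, one at a time, by independent Gaussian vectors with the same covariance. In each Taylor expansion the terms of order at most two have equal expectations. Each replacement thus changes $\mathbb E\Psi$ by at most $C\theta^2n^{-3/2}$. The total error is at most

$$
C\Big(\frac{dL}{\sqrt n}+\frac{dL}\theta+\frac{\theta^2}{\sqrt n}\Big)\le CLd^{2/3}n^{-1/6},
$$

which is (11).

Use $\Gamma_n\le1$ for $n<d$, and (9)–(11) for $n\ge d$. This gives

$$
\sum_n\frac{\mathbb E\Gamma_n}{\sqrt n}\le C\sqrt d+C\sqrt d\sum_{n\ge d}\frac1n\Big(\frac dn\Big)^{1/6}\log\frac{4n}d\le C\sqrt d.\qquad∎
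$$

### C.2 Proof of Theorem 3.2

Necessity follows from Theorem 3.1. Conversely, suppose $\sum_nr_n/\sqrt n<\infty$. By monotonicity, $\sum_j2^jr_{4^j}<\infty$. Choose a positive summable sequence $(a'_j)_{j\ge0}$ with $2^jr_{4^j}/a'_j\to0$, and set

$$
a_j=\alpha\sum_{i\ge0}2^{-|i-j|}a'_i,\qquad e_j=2^{-j}\sqrt{a_j}.
$$

Here $\alpha>0$ is small enough that $\sum_j(a_j+e_j)\le1$. We have $a_j/2\le a_{j+1}\le2a_j$. Hence $4^ja_j\to\infty$ and $\sum_{i\ge j}e_i\le4e_j$.

Define $P$ as follows. The interval $I_j=(2^{-j-1},2^{-j})$ has mass $a_j$, spread uniformly, with fair random labels. Its left endpoint is an atom of mass $e_j$ with label $0$. The remaining mass is at $x=2$, with label $0$. Then $h_0$ is optimal, and every $h_t$ with $t\ge2^{-j-1}$ has excess risk at least $e_j$.

ERM maximizes the score $\sum_{i:X_i\le t}(2Y_i-1)$. Let $4^j\le n<4^{j+1}$ with $j$ large, and put $v=\sqrt{na_j}$. The expected number of observations at atoms in $(0,2^{-j-1}]$ is at most $4ne_j\le8v$. With probability at least $1/2$, there are at most $32v$ of them and $I_j$ contains at least $v^2/2$ observations. Condition on such points $X_1,\dots,X_n$. The following two events are independent.

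- Read the fair signs $2Y_i-1$ leftwards from $2^{-j-1}$. They form a simple random walk with at most $n$ steps. By the reflection principle, it never falls below $-v$ with probability at least $cv/\sqrt n=c\sqrt{a_j}$.
- By the central limit theorem, the signs in $I_j$ sum to more than $33v$ with probability at least $c$.

When both occur, the threshold at the last observation in $I_j$ has a strictly higher score than every $t<2^{-j-1}$. Thus, for all large $j$,

$$
\mathbb E\Delta(\hat f_n)\ge c\sqrt{a_j}\,e_j=c\,2^{-j}a_j\ge r_{4^j}\ge r_n.\qquad∎
$$

## D Proofs for Section 4

### D.1 Learning with one pattern function

Let $\eta(x)=P(Y=1\mid X=x)$, and let $h_B=\mathbf 1\{\eta\ge1/2\}$ be the Bayes classifier. Define the cost

$$
\kappa(x,y)=|2\eta(x)-1|\,\mathbf 1\{y\ne h_B(x)\}\in[0,1].
$$

Then $\mathcal E_B(h)\overset{\text{def}}{=}\operatorname{er}(h)-\operatorname{er}(h_B)=\mathbb E\kappa(X,h(X))$.

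A *pattern function* of order $d\ge1$ is a universally measurable map $g:\mathcal X^d\to\{0,1\}^d$. A labeling $y\in\{0,1\}^n$ of $x_1,\dots,x_n$ is *admissible* if it gives equal labels to equal points and

$$
(y_{i_1},\dots,y_{i_d})\ne g(x_{i_1},\dots,x_{i_d})\qquad\text{for all distinct }i_1,\dots,i_d.
$$

Admissibility is preserved by permuting or deleting points. Let $V_n$ be the set of admissible labelings of $X_1,\dots,X_n$. Its VC dimension is less than $d$, so $|V_n|\le(n+1)^d$. By Haussler (1995), a subset of $V_n$ whose pairwise normalized Hamming distances exceed $u\in(0,1]$ has at most $(C/u)^d$ elements.

Call $g$ *good* if, for every $n$, the set $V_n$ almost surely contains a labeling with $\sum_i\kappa(X_i,y_i)=0$.

Put $n_j=256^j$. For labelings of length at least $n_j$, write

$$
\kappa_j(y)=\frac1{n_j}\sum_{i\le n_j}\kappa(X_i,y_i),\qquad\rho_j(y,y')=\frac1{n_j}\sum_{i\le n_j}\mathbf 1\{y_i\ne y'_i\}.
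$$

When $V_{n_j}\ne\emptyset$, let $\hat y^j$ be the lexicographically first minimizer of $\sum_{i\le n_j}\mathbf 1\{y_i\ne Y_i\}$ over $V_{n_j}$.

**Lemma D.1.** If $g$ is good, then $\sqrt{n_j}\,\kappa_j(\hat y^j)\to0$ almost surely.

*Proof.* **Restriction.** Almost surely, for all large $j$ and all $y,y'\in V_{n_{j+1}}$,

$$
\kappa_j(y)\le2\kappa_{j+1}(y)+n_j^{-3/4},\qquad|\rho_j(y,y')-\rho_{j+1}(y,y')|\le n_j^{-1/4}=4^{-j}.\tag{12}
$$

Indeed, by exchangeability, we may fix the $n_{j+1}$ points and regard the first $n_j$ as a uniformly random subset of them. The Chernoff and Hoeffding bounds hold for sampling without replacement (Hoeffding, 1963). For fixed $y,y'$, the two inequalities fail with probabilities at most $\exp(-n_j^{1/4})$ and $2\exp(-2n_j^{1/2})$. There are at most $(n_{j+1}+1)^{2d}$ pairs, so the Borel–Cantelli lemma gives (12).

Condition on the whole sequence $(X_i)$, and fix $\varepsilon>0$. Choose $j_0$ such that (12) holds and $4^{-j}\le\varepsilon/4$ for all $j\ge j_0$. For $t\in T=\{2^l\varepsilon:l\ge0\}$, define

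$$
A_j(t)=\Big\{y\in V_{n_j}:\kappa_j(y)\le\frac{2t}{\sqrt{n_j}}\Big\},\qquad A'_j(t)=\Big\{y\in V_{n_j}:\kappa_j(y)\le\frac t{2\sqrt{n_j}}\Big\}.
$$

Both sets are nonempty because $g$ is good. For $j\ge j_0$ and $y\in A_{j+1}(t)$, (12) gives $\sqrt{n_j}\,\kappa_j(y)\le t/4+\varepsilon/4\le t/2$. So $y$ restricts to an element of $A'_j(t)\subseteq A_j(t)$. By induction, so does every element of $A_{j'}(t)$ with $j'>j$.

**Counting.** Let

$$
u_j(t)=\max_{y\in A_j(t)}\ \min_{y'\in A'_j(t)}\rho_j(y,y').
$$

We claim that, for all $t\in T$ and $u\in(0,1]$,

$$
\#\{j\ge j_0:u_j(t)>u\}\le(C/u)^d.\tag{13}
$$

Let $j_1\ge j_0$ be the first index with $\sum_{j\ge j_1}4^{-j}\le u/2$. Then $j_1-j_0\le C/u$. For each $j\ge j_1$ counted in (13), choose a labeling $y^j$ attaining the maximum. If $j<j'$ are two such indices, then $y^{j'}$ restricts into $A'_j(t)$, so $\rho_j(y^j,y^{j'})>u$. Repeated use of (12) gives $\rho_{j_1}(y^j,y^{j'})>u/2$. Haussler's bound in $V_{n_{j_1}}$ proves (13).

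**Label noise.** Given $(X_i)$, the variables $\xi_i=2(\eta(X_i)-Y_i)$ are independent, centered and bounded. The empirical error rates of two labelings $y,y'\in V_{n_j}$ differ by

$$
\kappa_j(y)-\kappa_j(y')+\frac1{n_j}\sum_{i\le n_j}\xi_i(y_i-y'_i).
$$

Let $B_{j,t}$ be the event $t<\sqrt{n_j}\,\kappa_j(\hat y^j)\le2t$, and write $u=u_j(t)$. On $B_{j,t}$, comparing $\hat y^j$ with its nearest point in $A'_j(t)$ shows that

$$
\max_{y,y'\in V_{n_j}:\ \rho_j(y,y')\le u}\ \frac1{\sqrt{n_j}}\Big|\sum_{i\le n_j}\xi_i(y_i-y'_i)\Big|>\frac t2.\tag{14}
$$

This is impossible if $u=0$. Otherwise, the vectors $(y-y')/\sqrt{n_j}$ in (14) have Euclidean norm at most $\sqrt u$. By Haussler's bound, they are covered by $(C/v)^{4d}$ balls of radius $v$, for every $v\le1$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) shows that, with probability at least $1-2e^{-x}$, the maximum in (14) is at most

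$$
C_1\sqrt{du\log(e/u)}+C_1\sqrt{ux}
$$

for an absolute constant $C_1$.

The first term exceeds $t/4$ only if $t\le4C_1\sqrt d$ and $u$ exceeds a positive number depending on $\varepsilon$ and $d$. By (13), this happens for finitely many pairs $(j,t)$. For every other pair, $B_{j,t}$ has conditional probability at most $2\exp(-ct^2/u_j(t))$. Group these pairs according to $2^{-m-1}<u_j(t)\le2^{-m}$. By (13), their probabilities sum to at most

$$
2\sum_{t\in T}\sum_{m\ge0}(C2^{m+1})^d\exp(-ct^22^m)<\infty.
$$

Almost surely, only finitely many of the events $B_{j,t}$ occur. Hence $\sqrt{n_j}\,\kappa_j(\hat y^j)\le\varepsilon$ for all large $j$. Let $\varepsilon\to0$ along a sequence. ∎

**Lemma D.2.** Given $g$ and the first $n_j$ observations, one can construct a classifier $\hat h_j^g$ whenever $V_{n_j}\ne\emptyset$, such that the following hold almost surely.

1. If $g$ is good, then $\mathcal E_B(\hat h_j^g)=o(n_j^{-1/2})$.
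2. If $g$ is not good, there is $a>0$ such that, for all large $j$, either $V_{n_j}=\emptyset$ or $\mathcal E_B(\hat h_j^g)\ge a$.

*Proof.* We extend $\hat y^j$ to $\mathcal X$ by sample compression for partial concept classes (Alon et al., 2021), whose construction we recall. Write $n=n_j$.

Given $3d$ labeled points and a test point, apply the one-inclusion predictor to the admissible labelings of the distinct points among them. If no admissible labeling fits the given labels, predict $0$. Under any distribution supported on the pairs $(X_i,\hat y_i^j)$, this predictor has expected error at most $d/(3d+1)<1/3$ (Haussler et al., 1994).

By the minimax theorem, some distribution over $3d$-tuples of these pairs misclassifies each pair with probability at most $1/3$. By Hoeffding's inequality, some majority vote of $\lceil C\log(n+1)\rceil$ such predictors reproduces all of $\hat y^j$. Let $\hat h_j^g$ be the first such vote in a fixed order. Each prediction uses finitely many evaluations of $g$, so the rule is universally measurable.

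The vote is determined by $s=O(d\log(n+1))$ indices and as many labels. This leaves at most $(2n)^s$ possible classifiers $h$. Each is independent of the $n'\ge n-s$ points that it does not use. If $S$ is its total cost on those points, Chernoff's bounds give

$$
S\le2n'\mathcal E_B(h)+x\qquad\text{and}\qquad n'\mathcal E_B(h)\le2S+2x
$$

with probability at least $1-2e^{-x}$. Take $x=(s+2)\log(2n)$, and apply a union bound and the Borel–Cantelli lemma. Almost surely,

$$
\tfrac12\kappa_j(\hat y^j)-O\Big(\frac{d\log^2n_j}{n_j}\Big)\le\mathcal E_B(\hat h_j^g)\le2\kappa_j(\hat y^j)+O\Big(\frac{d\log^2n_j}{n_j}\Big).\tag{15}
$$

Part 1 now follows from Lemma D.1.

If $g$ is not good, there is a block length $q$ for which the least average cost of an admissible labeling of $q$ random points has positive expectation $\gamma$. Here we count this cost as $1$ when no labeling is admissible. Restrict $\hat y^j$ to consecutive blocks of length $q$. By the strong law of large numbers, $\kappa_j(\hat y^j)\ge\gamma/2$ for all large $j$ with $V_{n_j}\ne\emptyset$. Part 2 follows from (15). ∎

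### D.2 Proof of Theorem 4.1, part 1

We use the following result.

**Lemma D.3** (Bousquet et al., 2021, Section 5.1). If $\mathcal H$ has no infinite VCL tree, there is a universally measurable rule that assigns a pattern function to each finite labeled sequence and has the following property. Let $(x_i,y_i)_{i\ge1}$ be any sequence whose prefixes are all consistent with $\mathcal H$. Then the functions assigned to its prefixes are eventually equal to a single $g$, of some order $d$, and

$$
g(x_{i+1},\dots,x_{i+d})\ne(y_{i+1},\dots,y_{i+d})\qquad\text{for all large }i.
$$

**The learner.** Split the data into three interleaved streams, and let $(X'_i)$ be the points of the first. List all finite binary strings as $b_1,b_2,\dots$, in order of length. Let $g_i$ be the function that Lemma D.3 assigns to $X'_1,\dots,X'_{|b_i|}$ labeled by $b_i$. Also list a countable algebra of sets that generates the Borel $\sigma$-field of $\mathcal X$.

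For $j\ge1$ and $3n_j\le n<3n_{j+1}$, form two groups of candidates:

- the classifiers $\hat h_j^{g_i}$ with $i\le j$, trained on the second stream, whenever they are defined;
- the indicators of the first $j$ sets of the algebra.

Evaluate every candidate on $n_j$ observations from the third stream. Output $\hat h_j^{g_i}$ for the smallest $i$ whose validation error is within $n_j^{-1/4}$ of the best among all candidates. If there is no such $i$, output a candidate with the best validation error.

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely all validation errors are within $n_j^{-1/4}/4$ of the true errors for all large $j$. The algebra approximates $\{h_B=1\}$ in measure. Thus $\mathcal E_B(\hat h_n)\to0$ almost surely.

If $\inf_{\mathcal H}\operatorname{er}>\operatorname{er}(h_B)$, then $\mathcal E(\hat h_n)$ is eventually negative and we are done. Assume from now on that these two risks are equal, so that $\mathcal E=\mathcal E_B$.

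**Some $g_i$ is good.** Take $h_l\in\mathcal H$ with $\mathcal E_B(h_l)\to0$. After passing to a subsequence, $h_l$ converges weakly in $L^2(P_X)$ to a Borel function $\bar h$ with values in $[0,1]$. The excess risk is affine and continuous in $h$, so $\bar h=h_B$ almost everywhere on $\{\eta\ne1/2\}$. Thus $h_*=\mathbf 1\{\bar h\ge1/2\}$ satisfies $\kappa(X,h_*(X))=0$ almost surely.

The functions $\mathbf 1\{h_l=h_*\}$ converge weakly to $\max\{\bar h,1-\bar h\}\ge1/2$. Testing against product functions shows that $\prod_{i\le n}\mathbf 1\{h_l(x_i)=h_*(x_i)\}$ converges weakly in $L^2(P_X^n)$ to a function bounded below by $2^{-n}$. The set on which all these products vanish is therefore null. So, almost surely, every prefix of $(X'_i,h_*(X'_i))_i$ is consistent with $\mathcal H$.

Apply Lemma D.3 to this sequence. Condition on a prefix, and suppose its pattern function matches the $h_*$-labels of a fresh tuple with positive probability. Then it almost surely matches those of infinitely many later disjoint blocks, so it is not the final function $g$. There are countably many prefix lengths. Hence, almost surely, the final $g$ has matching probability zero.

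For this $g$, the $h_*$-labeling of an independent sample is almost surely admissible and has zero cost. So $g$ is good. It equals $g_i$ for some $i$, because all binary strings were listed.

**Conclusion.** Condition on the first stream, and let $i_*$ be the first good index. Lemma D.2 applies to all the $g_i$ simultaneously. The classifier $\hat h_j^{g_{i_*}}$ has excess risk $o(n_j^{-1/2})$ over the Bayes risk, so it eventually passes the validation test. For each $i<i_*$, the classifier $\hat h_j^{g_i}$ is, for all large $j$, either undefined or rejected. The learner therefore outputs $\hat h_j^{g_{i_*}}$ for all large $j$. Since $n<768\,n_j$,

$$
\boxed{\mathcal E(\hat h_n)=o(1/\sqrt n)\quad\textit{almost surely}.}\qquad∎
$$

### D.3 Proof of Theorem 4.1, parts 2 and 3

**Part 2.** Set $p_1=1/4$. Given $p_k$, choose an integer $N_k\ge1/p_k$ with $r_{N_k}\le k^{-1}\sqrt{p_k/N_k}$, and put

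$$
p_{k+1}=\frac1{16N_k},\qquad w_k=\frac1{4\sqrt{N_kp_k}}\le\frac14.
$$

Then $(N_k)$ is increasing and $\sum_{i>k}p_i\le1/(8N_k)$. Let $p_0=1-\sum_{k\ge1}p_k$ and $w_0=1$.

Draw a uniformly random branch of the Littlestone tree, with points $x_0,x_1,\dots$ and labels $y_0,y_1,\dots$. The points on a branch are distinct. Let $P$ give mass $p_k$ to $x_k$, and label it $y_k$ with probability $(1+w_k)/2$. Every finite part of the branch is realized in $\mathcal H$, so $\inf_{\mathcal H}\operatorname{er}$ is the Bayes risk. An error at $x_k$ thus implies

$$
\mathcal E(\hat h_{N_k})\ge p_kw_k\ge k\,r_{N_k}/4.
$$

Fix all the bits except $y_k$. This fixes $x_k$. A point deeper than $x_k$ appears among $N_k$ observations with probability at most $1/8$. If all such observations are replaced by one dummy symbol, the sample laws for the two values of $y_k$ have Kullback–Leibler divergence at most $3N_kp_kw_k^2=3/16$. By Pinsker's inequality, the original laws are at total variation distance at most $1/8+\sqrt{3/32}<1/2$.

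It follows that $\hat h_{N_k}(x_k)\ne y_k$ with probability at least $1/4$. By Fatou's lemma, this happens for infinitely many $k$ with probability at least $1/4$. By Fubini's theorem, the same is true for some fixed branch.

**Part 3.** Bousquet et al. (2021) prove that a class with an infinite VCL tree requires arbitrarily slow rates. In particular, there is no learner and no sequence $r'_n\to0$ with $\mathbb E\operatorname{er}(\hat h_n)=O(r'_n)$ for every realizable $P$, that is, every $P$ with $\inf_{\mathcal H}\operatorname{er}=0$.

Suppose part 3 fails. Then some learner has $\operatorname{er}(\hat h_n)=O(r_n)$ almost surely for every realizable $P$. For each such $P$, it follows that $\mathbb P(\operatorname{er}(\hat h_n)>\sqrt{r_n})\le1/2$ for all large $n$.

Run this learner on $q=\lfloor\sqrt{n/2}\rfloor$ disjoint blocks of $q$ observations. Select among the $q$ outputs by their errors on the remaining observations. By Hoeffding's inequality, for all large $n$ the expected error of the selected classifier is at most

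$$
\sqrt{r_q}+2^{-q}+C\sqrt{\frac{\log n}n}.
$$

This sequence tends to zero and does not depend on $P$, which is a contradiction. ∎
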